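# The Price of Hiding a Probabilistic Reward Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-reward reinforcement learning when rewards come from an unknown probabilistic reward machine whose state is never observed. The learner competes with the best policy that maps observation–action histories to actions. We assume only a bound $B$ on the span of the optimal values, and impose no observability, identifiability or mixing condition. For a machine with $Q$ states and $E$ labels, we prove that the minimax regret after $T$ steps is $\sqrt T(\log T)^{\Theta(Q^3E)}$. The cost of the hidden machine is additive: an unknown environment with $O$ observations and $A$ actions contributes a separate term $O\sqrt{BAT}$, up to a fixed power of a logarithm. The algorithm runs in polynomial time for every fixed machine size. The proof rests on a structural theorem: the matrix of expected rewards, indexed by all machines of a given size and all label sequences of a given length, has polylogarithmic approximate rank.

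## 1 Introduction

Many tasks reward an agent for what it has done over time. A delivery counts only if the parcel was collected first, and a washing machine starts only after a card was accepted. Reward machines (RMs) describe such tasks by a finite automaton that reads high-level events (Toro Icarte et al., 2022). Probabilistic RMs let the automaton move at random, so that a card swipe may or may not succeed (Dohmen et al., 2022).

Bourel et al. (2024) analyzed regret in average-reward Markov decision processes with probabilistic reward machines (MDPRMs). They showed that the costs of learning the environment and the machine add up rather than multiply. Their learner is shown the state of the machine at every step, and they ask for efficient algorithms when it is not. The question matters because the machine is a description of the task, and nothing in the environment need display its state.

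With a hidden probabilistic machine, the problem becomes a partially observable MDP (POMDP). The usual assumptions for learning POMDPs fail here. Observations carry no information about the random moves of the machine, and the machine may remember an event forever. One can discretize its $Q^2E$ transition probabilities and search over the resulting models, but the regret exponent then tends to $1$ as the machine grows.

In this paper we show that the exponent of $T$ is $1/2$ for every machine size, and we determine the order of the power of $\log T$ that hiding the state costs.

### 1.1 Contributions

Our first result is an algorithm, `TRACE-PRM`, whose regret is, with high probability and up to a fixed power of a logarithm,
$$
O\sqrt{BAT}\;+\;(C\log T)^{2Q^3E}\sqrt{BT}
$$
(Theorem 2). It knows neither the dynamics of the environment nor the transitions, rewards or initial state of the machine, and it uses no resets. The first term does not involve the size of the machine, and the second does not involve the size of the environment. The additive structure found by Bourel et al. (2024) thus survives when the state is hidden.

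Our second result is a lower bound of $\sqrt T(\log T)^{cQ^3E}$ (Theorem 3). It holds even when everything is known except the nonzero transition probabilities of the machine. The exponent exceeds the number of unknown parameters by a factor of order $Q$.

The upper bound comes from a property of probabilistic automata (Theorem 1). The expected reward of a label sequence of length $T$ is a polynomial of degree about $T$ in the parameters of the machine. We show that, up to error $1/T$, all these polynomials lie in one linear space of dimension polylogarithmic in $T$.

### 1.2 Related Work

Regret bounds for RMs with observed states are due to Bourel et al. (2023, 2024) and, in the episodic case, to Lin and Zhang (2024). Dohmen et al. (2022) infer probabilistic RMs by a query-based method, without a regret guarantee. A hidden *deterministic* machine is one of finitely many maps from histories to states. It can be treated by representation selection (Maillard et al., 2013) or as a regular decision process (Ronca and De Giacomo, 2021). A probabilistic machine can generate infinitely many beliefs, so neither approach applies.

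Learning general POMDPs takes exponentially many samples when the number of hidden states grows with the horizon (Krishnamurthy et al., 2016). Positive results typically assume that observations reveal the state (Liu et al., 2022). In the average-reward setting, Xiong et al. (2021) obtain $T^{2/3}$ regret under mixing and rank conditions. Jafarnia-Jahromi et al. (2022) and Russo et al. (2025) assume a known observation model. Hira et al. (2026) treat Markovian bandits with hidden states against policies that keep to one arm. Benchmarks whose beliefs do not use rewards, like ours, are also used for latent bandits (Li and Stoltz, 2026). We know of no published regret bound for unknown hidden probabilistic RMs.

Our main tool comes from the *coin problem* for branching programs of bounded width (Brody and Verbin, 2010; Steinberger, 2013; Cohen et al., 2014). Lemma 2 below is a Markov-chain version of the coin theorem, and its proof follows the collision argument of Brody and Verbin and of Steinberger. Bounds relative to the acceptance probability, and the passage from first order to all orders, appear in Fourier form in Steinke et al. (2017) and Chattopadhyay et al. (2018). The use of these ideas for approximate rank and regret is, to our knowledge, new.

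Other ingredients are also borrowed. Truncating a Taylor series after a bound in the complex plane is in the spirit of Barvinok (2016). The exploration rule follows the estimation-to-decisions principle (Foster et al., 2021), and its analysis uses barycentric spanners (Awerbuch and Kleinberg, 2008) reweighted as in Zhu et al. (2022). Rewarding lost probability mass goes back to R-max (Brafman and Tennenholtz, 2002). The lower bound uses AND–OR amplification (Valiant, 1984; Brody and Verbin, 2010).

### 1.3 Organization

Section 2 defines the model and the regret. Section 3 presents the algorithm, Section 4 its guarantees, and Section 5 the lower bound. Section 6 lists open questions. All proofs are in the appendix.

## 2 Problem Formulation

Throughout, $C$ denotes a universal constant whose value may change between occurrences, and $z^+=\max\{z,0\}$. We assume $Q\ge2$ and $T\ge3$.

### 2.1 MDPRMs with a Hidden Machine

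The environment has $O$ observations, $A$ actions, a transition function $P$, and a labeling function $L$ from observation–action pairs to a set $\Sigma$ of $E$ labels. The machine has $Q$ states, a stochastic matrix $\tau_\sigma$ for each label $\sigma$, and reward distributions $\nu(q,\sigma)$ on $[0,1]$ with means $\mu_\sigma(q)$.

The interaction starts from $(q_1,o_1)$. At time $t$ the agent sees $o_t$ and chooses $a_t$, which produces the label $\sigma_t=L(o_t,a_t)$. Then
$$
r_t\sim\nu(q_t,\sigma_t),\qquad o_{t+1}\sim P(\cdot|o_t,a_t),\qquad q_{t+1}\sim\tau_{\sigma_t}(q_t,\cdot)
$$
are drawn independently. The agent sees $r_t$ and $o_{t+1}$, and never sees a machine state. It knows $L$ and $Q$, but not $P$, $\tau$, $\nu$ or $q_1$.

A *hypothesis* is a triple $x=(\tau,\mu,b)$, where $b$ is a distribution over machine states. Under $x$, the expected reward of a word $w=\sigma_1\cdots\sigma_n$ is
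$$
R_x(w)=\sum_{t=1}^n b\,\tau_{\sigma_1}\cdots\tau_{\sigma_{t-1}}\mu_{\sigma_t}.
$$

### 2.2 Regret Minimization with a Hidden Machine

An oracle that sees $q_t$ cannot be matched, even when the model is known. Consider a two-state machine that redraws its state uniformly at each step and pays for guessing it. The oracle earns $1$ per step, while every agent earns $1/2$.

We therefore compare with *trace policies*. These choose $a_t$ as an arbitrary function of the trace $(o_1,a_1,\dots,o_t)$. They have unbounded memory but do not read rewards, so they are the policies that can be deployed once the training signal is removed. The learner itself does read rewards.

Let $V_n(b,o)$ be the largest expected $n$-step reward of a trace policy started at $o$, with the machine state drawn from $b$. Call $(b,o)$ *admissible* if there is a feasible trace from $o_1$ to $o$ after which every state in the support of $b$ is possible.

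**Definition 1 (Trace span).** The trace span of an MDPRM is the supremum of $V_n(b,o)-V_n(b',o')$ over all $n$ and all admissible pairs $(b,o)$ and $(b',o')$.

**Lemma 1.** *If the trace span is at most $B$, there is a gain $g\in[0,1]$ such that*
$$
|V_n(b,o)-ng|\le B\quad\text{for all $n$ and all admissible }(b,o).\tag{1}
$$
*The trace span is finite in each of the following cases.*

1. *The machine is deterministic and the cross-product MDP has diameter $D^\times$. Then the span is at most $D^\times$, and $g$ is the optimal gain of the oracle that sees $q_t$.*
2. *The environment has diameter $D$, and any two rows of each $\tau_\sigma$ are within total variation $1-\alpha$. Then the span is at most $D+1/\alpha$.*
3. *The machine is arbitrary, and a clock contained in the observation resets the process to $(q_1,o_1)$ every $H_0$ steps. Then the span is at most $2H_0$.*

We assume that the learner knows an integer upper bound $B\ge1$ on the trace span. Its regret is
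$$
\mathfrak R(T)=Tg-\sum_{t=1}^T r_t .
$$
In case 1, this is the regret studied by Bourel et al. (2024).

## 3 A Learning Algorithm for Hidden Machines

The algorithm works in blocks of $H$ steps and follows one trace policy in each block. Given $\delta\in(0,1)$, set
$$
\ell=\lceil\log(2O^2AT/\delta)\rceil,\qquad \Gamma=\big\lceil(c_0\log(QT))^{2Q^3E}\big\rceil,\qquad I=O^2A\ell^4+\Gamma^2Q^2E\ell,
$$
$$
H=\big\lceil\sqrt{BT/I}\,\big\rceil,\qquad W=\big\lceil c_1\sqrt{BTI}\,\big\rceil .
$$
The universal constants $c_0$ and $c_1\ge2$ are fixed in the proofs. If $W\ge T$, the algorithm acts arbitrarily.

On receiving $r_t$, the learner draws $y_t\sim\mathrm{Bernoulli}(r_t)$ and uses only $y_t$ from then on.

### 3.1 Estimates

#### 3.1.1 Observation Dynamics

Let $N(o,a,o')$ count the transitions seen before the current block, and let $N(o,a)=\max\{1,\sum_{o'}N(o,a,o')\}$. With $\lambda=81\ell^3$, define
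$$
\check P(o'|o,a)=\Big(1-\frac{5O\lambda}{N(o,a)}\Big)^{+}\,\frac{N(o,a,o')}{N(o,a)}\;\mathbb I\{N(o,a,o')\ge\lambda\}.
$$
This kernel is substochastic, and its row $(o,a)$ lacks mass at most $6O\lambda/N(o,a)$.

Running a trace policy $\pi$ for $H$ transitions under $\check P$, from the current observation, gives a sub-probability measure $\check{\mathbb P}^\pi$ on $\Sigma^H$. We write $\omega(\pi)$ for its missing mass.

#### 3.1.2 The Machine

Let $\mathcal X$ be the finite set of hypotheses whose entries are multiples of $1/G$, where $G=3QT^3$. Let $\mathsf p_x(y_{1:t}|\sigma_{1:t})$ be the probability that hypothesis $x$ outputs $y_{1:t}$ on the input $\sigma_{1:t}$. The learner predicts with the mixture
$$
\bar{\mathsf p}=|\mathcal X|^{-1}\sum_{x\in\mathcal X}\mathsf p_x .
$$
For $w\in\Sigma^H$, let $\bar R(w)$ be the expected reward of the next block under $\bar{\mathsf p}$, given the past and given that the block has labels $w$. By Bayes' rule, $\bar R$ is a convex combination of functions $R_x$, whose beliefs need not lie on the grid.

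### 3.2 From Estimates to an Algorithm: `TRACE-PRM`

Each block has a target gain $\hat g$. The *deficit* of a policy $\pi$ under a hypothesis $x$ is
$$
u_x(\pi)=\sum_{w\in\Sigma^H}\check{\mathbb P}^\pi(w)\big(H\hat g-R_x(w)\big)-H\omega(\pi).
$$
Define $\bar u(\pi)$ in the same way, with $\bar R$ in place of $R_x$.

For each $x\in\mathcal X$, the learner computes a trace policy $\pi_x$ that minimizes $u_x$ to within $1$. It calls $x$ *promising* if $u_x(\pi_x)\le8B$. It then solves the linear program
$$
\min_{p}\ \max_{x\text{ promising}}\ \mathbb E_{\pi\sim p}\Big[\bar u(\pi)-\Gamma\,\big|\bar u(\pi)-u_x(\pi)\big|\Big]\tag{2}
$$
over distributions $p$ on $\{\pi_x:x\in\mathcal X\}$, and follows a policy drawn from $p$. If no hypothesis is promising, $p$ is arbitrary.

The targets come from an upper estimate $U$ of the gain, which is lowered whenever a target proves unattainable.

> **Algorithm 1: `TRACE-PRM`**
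>
> Set $U=1$ and $n=H$. Repeat the following episode until time $T$.
>
> 1. Set $\hat g=U-W/n$.
> 2. Play up to $n/H$ blocks with target $\hat g$, updating the estimates and solving (2) before each block.
> 3. After each block, check whether the sum of $U-y_t$ over the episode exceeds $4W$. If so, the episode *fails*: end it and set $U\leftarrow\hat g$.
> 4. If all $n/H$ blocks pass the check, the episode *succeeds*: set $n\leftarrow2n$.

## 4 Theoretical Regret Guarantees

### 4.1 The Approximate Rank of Reward Machines

**Theorem 1.** *There is a universal constant $c_0$ such that, for every $H\le T$, there are a map $\phi:\Sigma^H\to\mathbb R^\Gamma$ and a map $\psi$ from hypotheses to $\mathbb R^\Gamma$ with*
$$
\big|R_x(w)-\langle\phi(w),\psi(x)\rangle\big|\le 1/T
$$
*for every word $w\in\Sigma^H$ and every hypothesis $x$, on the grid or not.*

No condition is placed on the machine. It may be periodic or reducible, and its transition probabilities may be arbitrarily small. The algorithm never computes $\phi$ or $\psi$. Their existence is what bounds the value of (2).

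### 4.2 Regret Bound

**Theorem 2.** *In every MDPRM with trace span at most $B$, with probability at least $1-5\delta$, `TRACE-PRM` satisfies*
$$
\mathfrak R(T)\le C\,\ell^3\,O\sqrt{BAT}\;+\;\ell^{3/2}\,(C\log T)^{2Q^3E}\sqrt{BT}.
$$
*Its running time is at most $(OA)^C(QT)^{CQ^2E}$.*

### 4.3 Discussion

With observed machine states, the $L_1$ variant of the algorithm of Bourel et al. (2024) has regret of order $D^\times\sqrt{(O^2A+Q^2E)T}$, up to logarithms. Theorem 2 has the same dependence on $O$ and $A$. Hiding the state replaces $Q^2E$ by $(\log T)^{\Theta(Q^3E)}$, and the next section shows that this is unavoidable.

The proof uses a feature specific to reward machines: the machine does not influence the environment. Under a trace policy, the labels of a block are therefore independent of the moves of the machine. Features of words then average into features of policies, whatever the size of the environment.

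By case 3 of Lemma 1, Theorem 2 covers episodic tasks with no assumption on the machine. For a fixed machine size, the regret is then polynomial in the episode length, with a degree that does not depend on that size.

## 5 Regret Lower Bound

**Theorem 3.** *Let $Q\ge24$, $E\ge7$ and $n=\lfloor Q/24\rfloor$. There are $O\le(QE)^C$, $c>0$ and $T_0$, depending only on $Q$ and $E$, with the following property. For every $T\ge T_0$ and every algorithm, some MDPRM with $Q$ machine states, $E$ labels, $O$ observations, two actions and trace span at most $1$ satisfies*
$$
\mathbb E[\mathfrak R(T)]\ge c\,\sqrt T\,(\log T)^{n^3(E-6)/2}.
$$
*This holds even if the algorithm knows $P$, $\nu$, $q_1$ and the support of $\tau$.*

In the construction, the machine stores on the order of $Q^2E$ unknown coin biases. To earn extra reward, the agent must guess all of them at once, each to precision $(\log T)^{-\Theta(Q)}$. The bound also holds against any benchmark stronger than $g$.

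Theorem 2 with $\delta=1/T$ and Theorem 3 together give the minimax rate.

**Corollary 1.** *Fix $Q\ge24$, $E\ge7$, $A\ge2$, $B\ge1$ and $O\ge(QE)^C$. As $T\to\infty$, the minimax expected regret over MDPRMs of these sizes with trace span at most $B$ is*
$$
\sqrt T\,(\log T)^{\Theta(Q^3E)},
$$
*with universal constants in the exponent.*

## 6 Conclusion

An unknown probabilistic reward machine can be learned without ever seeing its state, with regret $\sqrt T(\log T)^{\Theta(Q^3E)}$ and with a separate, polynomial cost for the environment.

Several questions are not settled here. Our upper bound is against trace policies, and it does not cover an oracle that also infers the machine state from rewards. The algorithm needs the span bound $B$ as input. The constants in the two exponents are far apart, and we do not claim that the dependence on $O$ is optimal.

## Appendix A. Proof of Lemma 1

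Admissibility is preserved when the trace is extended and when the belief is conditioned on further information.

Let $\overline V_n$ and $\underline V_n$ be the supremum and infimum of $V_n$ over admissible pairs. Conditioning on an initial part of the trace shows that $\overline V_n$ is subadditive. Concatenating optimal policies shows that $\underline V_n$ is superadditive. The two differ by at most $B$. By Fekete's lemma they have a common growth rate $g$, and $\underline V_n\le ng\le\overline V_n$. This proves (1).

For the three cases we use $V_{n-1}\le V_n\le V_{n-1}+1$.

1. Admissible beliefs are point masses, and the trace determines the machine state. So $V_n$ is the optimal $n$-step value of the cross-product MDP. Traveling from one of its states to another loses at most $D^\times$.
2. Changing $b$ changes each $R_x(w)$ by at most $\sum_{t\ge0}(1-\alpha)^t=1/\alpha$. Traveling between observations loses at most $D$.
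3. A reset occurs within $H_0$ steps, so every value is within $H_0$ of the value at $(q_1,o_1)$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Martingales with Few Values

**Lemma 2.** *Let $\eta\in(0,1/2]$, $\mathsf L=\log(T/\eta)$ and $\Upsilon_Q=(200\,\mathsf L^2)^{Q-1}$. Let $q_0,\dots,q_n$, with $n\le T$, be a Markov chain, not necessarily homogeneous. Suppose that $q_0$ is deterministic and that each $q_t$ takes at most $Q$ values. Let $\Phi\in[0,1]$ be a function of $q_n$, and let $X_t=\mathbb E[\Phi|q_t]$. Then*
$$
\sum_{t=1}^n\mathbb E|X_t-X_{t-1}|\le\Upsilon_Q\,(\mathbb E\Phi+\eta).
$$

*Proof.* We use induction on $Q$. For $Q=1$ the sum vanishes.

*Step 1: a monotone coupling.* At each time, add null states if necessary. Number the states $1,\dots,Q$ so that the expected value of $\Phi$ from a state is nondecreasing in its number.

Let $U_t$ be independent and uniform on $(0,1)$. Define the random map $f_t$ by letting $f_t(q)$ be the $U_t$-quantile of the transition law from $q$. We realize the chain as $q_t=f_t(q_{t-1})$.

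Given $q_{t-1}$, we have $X_t=F(U_t)$ for a nondecreasing function $F$. With $s_t=\operatorname{sign}(U_t-\frac12)$,
$$
\mathbb E|F(U_t)-\mathbb EF(U_t)|\le2\,\mathbb E|F(U_t)-F(\tfrac12)|=2\,\mathbb E[F(U_t)s_t].
$$
Put $\zeta_t=\mathbb E[s_t|f_t]$. Since $\Phi$ is a function of the independent maps $f_1,\dots,f_n$,
$$
\mathbb E|X_t-X_{t-1}|\le2\,\mathbb E[\Phi s_t]=2\,\mathbb E[\Phi\zeta_t].\tag{3}
$$

*Step 2: collisions.* Say that a collision occurs at time $t$ if $f_t$ is not a bijection, and let $c_t$ be its probability.

The map $f_t$ is pointwise nondecreasing in $U_t$. Two pointwise comparable permutations are equal, because their values have the same sum. So $f_t$ equals one fixed permutation whenever there is no collision.

On that event $\zeta_t$ is a constant $\zeta$. Since $\mathbb E\zeta_t=0$ and $|\zeta_t|\le1$, we have $(1-c_t)|\zeta|\le c_t$, and hence $|\zeta|\le2c_t$. Therefore
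$$
|\zeta_t|\le\mathbb I\{\text{collision at }t\}+2c_t .
$$

Cut $\{1,\dots,n\}$ into consecutive windows, closing a window as soon as its sum of $c_t$ reaches $1$. Every window has sum at most $2$, and all but the last have sum at least $1$.

Let $S$ be the sum of $\zeta_t$ over one window. Then $\mathbb Ee^{|S|}\le e^{4+2(e-1)}\le e^8$. With $K=8+\mathsf L$, this gives
$$
\mathbb E(|S|-K)^+\le e^{8-K}=\eta/T.\tag{4}
$$

*Step 3: removing one state.* Let $m=\lceil3\mathsf L\rceil$, and group the windows by their index modulo $m+1$. Fix a nonempty group, and let $S_1,\dots,S_J$ be the sums of $\zeta_t$ over its windows. Let $\mathcal F$ be generated by the maps outside these windows.

Consecutive windows of the group are separated by $m$ other windows. So the event $\mathcal B\in\mathcal F$ that some such gap contains no collision has probability at most $Te^{-m}\le\eta/T$.

Let $z_j$ be the state just before the $j$-th window of the group, and let $Y_j=\mathbb E[\Phi|\mathcal F,z_j]$. Given $\mathcal F$, the sequence $(z_j)$ is a Markov chain and $z_1$ is deterministic. Outside $\mathcal B$, each later $z_j$ lies in the image of a fixed non-bijective map, so it takes at most $Q-1$ values.

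Outside $\mathcal B$ we apply the induction hypothesis with terminal variable $Y_J$, and on $\mathcal B$ we bound the sum by $T$. This gives
$$
\sum_{j<J}\mathbb E|Y_{j+1}-Y_j|\le\Upsilon_{Q-1}(\mathbb E\Phi+\eta)+\eta .
$$

The variable $S_j$ is centered and independent of $(\mathcal F,z_j)$. For $j<J$, the Markov property and (4) give
$$
\mathbb E[\Phi S_j]=\mathbb E[(Y_{j+1}-Y_j)S_j]\le K\,\mathbb E|Y_{j+1}-Y_j|+\eta/T .
$$
Similarly, $\mathbb E[\Phi S_J]\le K\,\mathbb E\Phi+\eta/T$. Hence
$$
\sum_{j\le J}\mathbb E[\Phi S_j]\le(K+1)(\Upsilon_{Q-1}+1)(\mathbb E\Phi+\eta).
$$
Sum over the groups and apply (3). Since $m+1\le5\mathsf L$, $K+1\le10\mathsf L$ and $\Upsilon_{Q-1}\ge1$, the resulting factor is at most $200\,\mathsf L^2\Upsilon_{Q-1}$. ∎

### B.2 Complex Perturbations

**Lemma 3.** *Let $K_1,\dots,K_n$, with $n\le T$, be $Q\times Q$ stochastic matrices with entries at least $\eta$. Let $\gamma=1/(4\Upsilon_Q)$. Let $\widetilde K_t$ be complex matrices with row sums $1$ and $|\widetilde K_t-K_t|\le\gamma K_t$ entrywise. Then, entrywise,*
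$$
|\widetilde K_1\cdots\widetilde K_n|\le2\,K_1\cdots K_n .
$$

*Proof.* Fix a row. Let $\alpha_t$ and $\tilde\alpha_t$ be that row of $K_1\cdots K_t$ and of $\widetilde K_1\cdots\widetilde K_t$. Suppose by induction that $|\tilde\alpha_t|\le2\alpha_t$ for all $t<n$, which is clear for $t=0$.

Fix a column $j$, and let $\beta_t=K_{t+1}\cdots K_ne_j$. Telescoping gives
$$
\tilde\alpha_n(j)-\alpha_n(j)=\sum_{t=1}^n\tilde\alpha_{t-1}(\widetilde K_t-K_t)\beta_t .
$$
The rows of $\widetilde K_t-K_t$ sum to zero, so in row $q$ we may subtract the constant $\beta_{t-1}(q)$ from $\beta_t$. The modulus of the right-hand side is then at most
$$
2\gamma\sum_{t}\sum_{q,q'}\alpha_{t-1}(q)K_t(q,q')\,|\beta_t(q')-\beta_{t-1}(q)|\le2\gamma\Upsilon_Q\big(\alpha_n(j)+\eta\big),
$$
by Lemma 2 with $\Phi=\mathbb I\{q_n=j\}$. Since $\alpha_n(j)\ge\eta$, this is at most $\alpha_n(j)$. ∎

### B.3 The Features

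Let $\eta=1/(2QT^3)$, so that $\mathsf L\le C\log(QT)$. Replace each entry $v$ of each $\tau_\sigma$ by $(1-Q\eta)v+\eta$. This changes $R_x(w)$ by at most $H^2Q\eta\le1/(2T)$. It therefore suffices to achieve error $1/(2T)$ for machines whose entries are at least $\eta$.

Partition $[\eta,1]$ into at most $C\mathsf L/\gamma$ intervals, each with endpoint ratio at most $1+\gamma/2$. Doing so in each of the $Q^2E$ coordinates partitions the kernels into cells. Choose a stochastic kernel $\tau^0$ in every nonempty cell. Each $\tau$ in that cell satisfies $|\tau-\tau^0|\le\frac\gamma2\tau^0$ entrywise.

For such a $\tau$, consider the polynomial
$$
f(z)=R_{(\tau^0+z(\tau-\tau^0),\,\mu,\,b)}(w).
$$
By Lemma 3, $|f(z)|\le2H$ for all complex $z$ with $|z|\le2$. By Cauchy's estimate, the coefficient of $z^j$ has modulus at most $2H\,2^{-j}$. So $f(1)=R_x(w)$ is within $1/(2T)$ of the sum of the coefficients of degree at most $J=\lceil\log_2(4T^2)\rceil$.

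This sum is a linear combination of the products
$$
b(q)\,\mu_\sigma(q')\times\big(\text{a monomial of degree at most $J$ in }\tau-\tau^0\big),
$$
with coefficients that depend only on $w$ and the cell. Let $\phi(w)$ list these coefficients for all cells. Let $\psi(x)$ list the products in the coordinates of the cell of $\tau$, with zeros elsewhere. The dimension is at most
$$
(C\mathsf L/\gamma)^{Q^2E}\cdot Q^2E\,(J+1)^{Q^2E}\le(C\mathsf L)^{2Q^3E},
$$
because $1/\gamma=4(200\,\mathsf L^2)^{Q-1}$. This fixes $c_0$. ∎

## Appendix C. Further Algorithmic Details

**Rounding.** Let $v$ be a probability vector with at most $Q$ entries. Round $(G-Q)v$ up, increase one entry to make the sum $G$, and divide by $G$. The result is a grid vector $v'$ with
$$
v'\ge\Big(1-\frac1{3T^3}\Big)v .\tag{5}
$$
In particular, $v$ and $v'$ are within total variation $1/(3T^3)$. Apply this to $b$, to the rows of $\tau$, and to the pairs $(\mu_\sigma(q),1-\mu_\sigma(q))$. Every hypothesis $x$ then has a rounding $x^\circ\in\mathcal X$ with
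$$
|R_x(w)-R_{x^\circ}(w)|\le\frac{H(H+1)}{3T^3}\le\frac1T\qquad\text{for all }w\in\Sigma^H.\tag{6}
$$

**Running time.** We have $|\mathcal X|\le(QT)^{CQ^2E}$. The mixture is maintained by one forward recursion per hypothesis.

To compute $\pi_x$, track the belief and the accumulated mean reward as labels are read. After each step, round the belief by (5) and the accumulated reward to a multiple of $T^{-2}$. Stochastic matrices do not increase total variation, so the final total is within $4/(3T)\le1/2$ of $R_x(w)$ for every $w$.

Backward induction over the time, the observation and the rounded pair therefore minimizes $u_x$ to within $1$. The resulting policy has at most $(QT)^{CQ}$ memory states.

Each coefficient of (2) is computed by forward passes over observations, memory states and machine states, carrying the mass and the mass-weighted reward. All numbers are rationals of polynomial bit length, and (2) has size polynomial in $|\mathcal X|$. This gives the running time in Theorem 2.

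## Appendix D. Regret Analysis of `TRACE-PRM`

We show that $\mathfrak R(T)\le CW\log T$. This implies Theorem 2: the factor $Q\sqrt E$ is absorbed into $C^{2Q^3E}$, we have $\log(QT)\le2\log T$ when $Q\le T$, and the stated bound exceeds $T$ when $Q>T$.

The claim is trivial if $W\ge T$, so assume $W<T$. Then
$$
\Gamma\le T,\qquad Q\le T,\qquad H\le W<T,\qquad BT/H+HI\le3\sqrt{BTI}.
$$

In Sections D.1 and D.2 we fix one block, and all expectations are conditional on the learner's history before it. Let $x^*$ consist of the true $\tau$, the true $\mu$, and the true conditional law of the machine state. This law and the current observation form an admissible pair. Write $u_*=u_{x^*}$.

Index the steps of the block by $1,\dots,H$. For a possibly randomized trace policy, define
$$
X=\sum_{t=1}^H(y_t-g),\qquad\rho=B-\mathbb EX,\qquad s=\mathbb EX^2 .
$$
By (1), $\rho\ge0$. The trace of the block is independent of the machine's state at its start and of the machine's own randomness. Given the trace, the rewards therefore have law $\mathsf p_{x^*}(\cdot|w)$, where $w$ is its label sequence.

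### D.1 Technical Lemmas

**Lemma 4.** *Every trace policy satisfies $s\le H(5B+2\rho)$.*

*Proof.* Let $X_{>t}=\sum_{i>t}(y_i-g)$, and let $\mathcal G_t$ be the history up to $y_t$ and $o_{t+1}$. Given $\mathcal G_t$, the continuation is a trace policy started from an admissible pair. So $\rho_t=B-\mathbb E[X_{>t}|\mathcal G_t]$ is nonnegative.

Applying (1) to the first $t$ steps gives $\mathbb E\rho_t\le\rho+B$. Hence
$$
\mathbb E[(y_t-g)X_{>t}]\le B+\mathbb E\rho_t\le2B+\rho .
$$
Expanding the square gives $s\le H+2H(2B+\rho)$, and $B\ge1$. ∎

Let $\Lambda_t=\prod_{i\le t}\check P(o_{i+1}|o_i,a_i)/P(o_{i+1}|o_i,a_i)$. Since $\check P$ is supported on transitions that have been observed, $\mathbb E\Lambda_H=1-\omega$.

**Lemma 5.** *With probability at least $1-\delta$, the following hold in every block, for every trace policy, every $t\le H$ and every random variable $f\in[0,1]$:*
$$
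\mathbb E[\Lambda_tf]\le e\,\mathbb Ef+T^{-2},\tag{7}
$$
$$
\big|\mathbb E[\Lambda_HX]-\mathbb EX\big|\le\sqrt{2\omega s}.\tag{8}
$$

*Proof.* By (F1) in Appendix F and a union bound, with probability at least $1-\delta$ every empirical transition probability $\hat p$ based on $N\le T$ samples satisfies $|\sqrt{\hat p}-\sqrt p|\le\sqrt{\ell/N}$. Let $m=3\ell$. We claim that on this event every row satisfies
$$
\sum_{o'}P(o'|o,a)\Big(\frac{\check P(o'|o,a)}{P(o'|o,a)}\Big)^m\le1.\tag{9}
$$

Let $N=N(o,a)$ and $\kappa=5O\lambda/N$. If $\kappa\ge1$, the row of $\check P$ vanishes. Otherwise, let $J$ be the set of successors seen at least $\lambda$ times.

- For a successor in $J$, we have $|\sqrt{p/\hat p}-1|\le1/(9\ell)$. So $v=\hat p/p-1$ satisfies $|v|\le1/m$ and $pv^2\le6\ell/N$.
- For a successor outside $J$, we have $p\le4\lambda/N$. So $\sum_J(\hat p-p)\le4O\lambda/N$.

Using $(1+v)^m\le1+mv+m^2v^2$, we get
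$$
\sum_Jp(1+v)^m\le1+\frac{m(4O\lambda+6mO\ell)}N\le1+m\kappa .
$$
Multiplying by $(1-\kappa)^m$ proves (9).

It follows that $\mathbb E\Lambda_t^m\le1$. The inequality $\Lambda_t\le e+e^{1-m}\Lambda_t^m$ then gives (7). Also $\mathbb E\Lambda_H^2\le1$, so $\mathbb E(\Lambda_H-1)^2\le2\omega$. The Cauchy–Schwarz inequality gives (8). ∎

**Lemma 6.** *If some hypothesis is promising, the value of (2) is at most $12B$.*

*Proof.* Put $\phi(\pi)=\sum_w\check{\mathbb P}^\pi(w)\phi(w)$. Let $\bar\psi$ be the convex combination of vectors $\psi(x)$ that corresponds to $\bar R$. By Theorem 1,
$$
\Delta_x(\pi):=\langle\phi(\pi),\psi(x)-\bar\psi\rangle
$$
is within $2/T$ of $\bar u(\pi)-u_x(\pi)$.

Let $a(\pi)=\bar u(\pi)-8B-2/T$. If some candidate policy has $a(\pi)\le0$, the point mass on it suffices. Otherwise every promising $x$ satisfies $\Delta_x(\pi_x)\ge a(\pi_x)>0$.

Among the vectors $\phi(\pi)/a(\pi)$, choose a basis of their span with maximal volume. Let it be given by $\pi_1,\dots,\pi_d$, where $d\le\Gamma$. By Cramer's rule, each of the vectors has coordinates in $[-1,1]$ in this basis.

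Put $Z=\sum_i1/a(\pi_i)$ and $p(\pi_i)=1/(Za(\pi_i))$. For every promising $x$,
$$
1\le\frac{\Delta_x(\pi_x)}{a(\pi_x)}\le\sum_{i=1}^d\frac{|\Delta_x(\pi_i)|}{a(\pi_i)}=Z\,\mathbb E_p|\Delta_x| .
$$
Hence $\mathbb E_pa=d/Z\le\Gamma\,\mathbb E_p|\Delta_x|$. Since $\Gamma\le T$, we obtain $\mathbb E_p\bar u\le8B+4+\Gamma\,\mathbb E_p|\bar u-u_x|$. ∎

### D.2 Regret in One Block

For $w\in\Sigma^H$, let
$$
h(w)=1-\sum_{y\in\{0,1\}^H}\sqrt{\mathsf p_{x^*}(y|w)\,\bar{\mathsf p}(y|\text{past},w)}
$$
be the squared Hellinger distance between the true and predicted laws of the rewards in the block. In the next lemma, $\rho$, $s$, $\omega$ and $h=\mathbb E\,h(w)$ refer to the randomized policy $\pi\sim p$ played by the algorithm.

**Lemma 7.** *On the event of Lemma 5, if $\hat g\le g$, then*
$$
\rho\le2H(g-\hat g)+36B+10H\omega+1000\,\Gamma^2Hh .
$$

*Proof.* For any trace policy $\pi$,
$$
-u_*(\pi)=\mathbb E^\pi[\Lambda_HX]+(1-\omega(\pi))H(g-\hat g)+H\omega(\pi).\tag{10}
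$$

*The rounded truth is promising.* An optimal $H$-step trace policy $\pi^*$ has $\mathbb EX\ge-B$. By Lemma 4 it has $\mathbb EX^2\le9BH$. From (8) and (10),
$$
u_*(\pi^*)\le B+\sqrt{18BH\omega(\pi^*)}-H\omega(\pi^*)\le6B .
$$
By (6), the rounding of $x^*$ is promising. Lemma 6 and (6) give $\mathbb E_p\bar u\le13B+\Gamma\,\mathbb E_p|\bar u-u_*|$. Therefore
$$
\mathbb E_pu_*\le13B+2\Gamma\,\mathbb E_p|\bar u-u_*|.\tag{11}
$$

*The prediction error.* Let $D(w)=|\bar R(w)-R_{x^*}(w)|$, which is at most $H$. By (7),
$$
\mathbb E_p|\bar u-u_*|\le\mathbb E[\Lambda_HD]\le e\,\mathbb ED+1/T .
$$
For probabilities $v$ and $v'$ we have $v'-v=2\sqrt v(\sqrt{v'}-\sqrt v)+(\sqrt{v'}-\sqrt v)^2$. Multiply this by $X$, sum over the reward sequences, and apply Cauchy–Schwarz. This gives
$$
D(w)\le\sqrt{8\,\mathbb E[X^2|w]\,h(w)}+2Hh(w).
$$
A second application of Cauchy–Schwarz gives $\mathbb ED\le\sqrt{8sh}+2Hh$.

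*Combining the bounds.* Average (10) over $p$, and use (8) and (11):
$$
\rho\le16B+H(g-\hat g)+H\omega+\sqrt{2\omega s}+2e\Gamma\big(\sqrt{8sh}+2Hh\big).
$$
Moreover,
$$
\sqrt{2\omega s}\le\frac s{8H}+4H\omega,\qquad 2e\Gamma\sqrt{8sh}\le\frac s{8H}+64e^2\Gamma^2Hh .
$$
By Lemma 4, $s/(4H)\le5B/4+\rho/2$. Solving for $\rho$ proves the lemma. ∎

### D.3 Summing over Blocks

Index the complete blocks by $k$, and write $\mathbb E_k$ for expectation given the history before block $k$.

**Prediction errors.** Let $\mathsf p_*$ be the true law of the rewards given the labels. Let $M_k=\sqrt{\bar{\mathsf p}/\mathsf p_*}$, evaluated on the first $k$ blocks. Then $\mathbb E_kM_k=(1-h_k)M_{k-1}$, so $M_k\exp(\sum_{j\le k}h_j)$ is a nonnegative supermartingale.

By (5), the rounding of the true initial hypothesis has likelihood at least $\mathsf p_*/2$ on every history. Thus $M_k^2\ge1/(2|\mathcal X|)$. By (F2), with probability at least $1-\delta$,
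$$
\sum_kh_k\le\tfrac12\log(2|\mathcal X|)+\log(1/\delta)\le CQ^2E\ell.\tag{12}
$$

**Missing mass.** In block $k$, let $\kappa_t=6O\lambda/N(o_t,a_t)$ and $S_k=\min\{1,\sum_t\kappa_t\}$. Let $\varsigma$ be the first step at which the partial sum of $\kappa_t$ exceeds $1$, with $\varsigma=\infty$ if there is none.

View $\check P$ as a process that is killed at step $t$ with probability at most $\kappa_t$. If it is killed, then either this happens before step $\varsigma$ or the process is alive at step $\varsigma$. Hence, by (7),
$$
\omega_k\le\sum_{t=1}^H\mathbb E_k\Big[\Lambda_{t-1}\big(\kappa_t\mathbb I\{t<\varsigma\}+\mathbb I\{t=\varsigma\}\big)\Big]\le2e\,\mathbb E_kS_k+H/T^2 .
$$

Let $n_k(o,a)$ count the visits to $(o,a)$ in block $k$, and let $N_k(o,a)$ be the value of $N(o,a)$ in that block. Using $\min\{1,2v\}\le3\log(1+v)$ and telescoping,
$$
\sum_kS_k\le6O\lambda\sum_{o,a}\sum_k\min\Big\{1,\frac{n_k(o,a)}{N_k(o,a)}\Big\}\le18\,O^2A\lambda\ell .
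$$
By (F3), outside a further event of probability $\delta$,
$$
\sum_k\omega_k\le C\,O^2A\ell^4.\tag{13}
$$

**Realized rewards.** Apply (F4) with $\theta=1/(4H)$ to $\pm(X_k-\mathbb E_kX_k)$. Use Lemma 4 for the variances, and take a union bound over the sign and the starting block. With probability at least $1-\delta$, every run of consecutive blocks satisfies
$$
\Big|\sum_k(X_k-\mathbb E_kX_k)\Big|\le\sum_k\Big(\frac{5B}4+\frac{\rho_k}2\Big)+4H\ell.\tag{14}
$$

Recall that $-\mathbb E_kX_k=\rho_k-B$ and $\rho_k\ge0$. Combine (12)–(14) with Lemma 7. The error terms total at most $C(BT/H+HI)$, which is at most $W$ once $c_1$ is large enough. This fixes $c_1$.

So, with probability at least $1-4\delta$, every run of consecutive complete blocks, of total length $n'$, satisfies
$$
\sum_t(g-y_t)\ge-W.\tag{15}
$$
If these blocks share a target $\hat g\le g$, the run also satisfies
$$
\sum_t(g-y_t)\le3n'(g-\hat g)+W.\tag{16}
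$$

### D.4 The Final Bound

We first show that $U\ge g$ at all times. This holds initially. If $\hat g\le g\le U$, then by (16) every check in the episode sees
$$
\sum_t(U-y_t)\le n(U-g)+3n(g-\hat g)+W\le3n(U-\hat g)+W=4W .
$$
So an episode can fail only when $\hat g>g$, and the update preserves $U\ge g$.

It follows that every episode, including an unfinished last one, has
$$
\sum_t(g-y_t)\le\sum_t(U-y_t)\le4W+H\le5W.
$$

It remains to count the episodes. The first one does not fail, because its target is at most $0$. After a success of length $n$, (15) gives $n(U-g)\le5W$. Each failure at length $2n$ lowers $U$ by $W/(2n)$, so there are at most $10$ such failures. The length doubles at most $\log_2T+1$ times. Hence there are at most $11(\log_2T+2)$ episodes.

Finally, the Azuma–Hoeffding inequality gives $\sum_t(y_t-r_t)\le\sqrt{T\ell}\le W$ with probability at least $1-\delta$. Therefore $\mathfrak R(T)\le CW\log T$ with probability at least $1-5\delta$. ∎

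## Appendix E. Regret Lower Bound

Throughout, $T$ is large in terms of $Q$ and $E$. Set
$$
d=n^2(E-6),\qquad a=\Big\lfloor\frac{\log T}{4n\log(5n)}\Big\rfloor,\qquad\gamma=(8/a)^n,\qquad K=\lceil T^{1/3}\rceil .
$$
Let
$$
\mathcal Z=\Big\{\frac1{4n}+j\gamma:\ 0\le j<\Big\lfloor\frac1{4n\gamma}\Big\rfloor\Big\}.
$$
The instances are indexed by $z\in\mathcal Z^d$. Their number $N$ equals $(\log T)^{nd}$ up to factors depending only on $Q$ and $E$. Put $m_*=4^{-d}$ and $\epsilon=\frac{m_*}{16}\sqrt{N/T}$.

### E.1 The Construction

**The machine.** A state consists of a sign $\chi\in\{\pm1\}$, a secret bit $s$, and a register. The register takes values in
$$
\{-n-1,\dots,n\}\cup\{u_1,\dots,u_n\}\cup\{v_1,\dots,v_n\}.
$$
This uses $16n+8\le Q$ states, and the remaining states are never entered. The labels are as follows.

- Three labels act as a cyclic shift of the states, a transposition of two neighboring states, and a merge of two states. Every deterministic map on the states is realized by a word of length at most $Q^C$ in these labels.
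- One label does nothing.
- The label `draw` resamples $s$ uniformly.
- The label `pay` leaves the state unchanged and gives a Bernoulli reward with mean $\frac12+\chi\epsilon$. Every other label gives the constant reward $\frac12$.
- Each of the other $E-6$ labels $\sigma$ moves the register from $u_j$ to $v_k$ with probability $z_{\sigma,j,k}+s\gamma$, for each $k$. In all other cases it leaves the state unchanged. For each $j$, these probabilities sum to at most $1/2$.

We call each of the $d$ triples $i=(\sigma,j,k)$ a *coin*.

**Operations.** The operation `flip` for the coin $i=(\sigma,j,k)$ has three stages. It first maps the register value $0$ to $u_j$. It then applies $\sigma$. Finally it maps $v_k$ to $0$ and every other non-integer value to $-1$.

On integer values, `flip` thus acts as the identity with probability $z_i+s\gamma$. Otherwise it sends $0$ to $-1$ and fixes the other values.

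For $1\le j\le n$, we also use two deterministic operations, which fix all values not mentioned:

- $\texttt{and}_j$ sends $\{-j,\dots,-1\}$ to $0$, and $\{0,\dots,j\}$ to $j$.
- $\texttt{or}_j$ sends $\{-j-1,\dots,0\}$ to $-j-1$, and $\{1,\dots,j\}$ to $0$.

**The environment.** The environment enforces rounds that start at $o_1$ and have three phases.

1. The machine is reset to a fixed state with $\chi=+1$.
2. Each coin is tested in turn. The register is set to $0$ and `draw` is applied. The agent then applies any sequence of operations, with `flip` using the current coin, until it chooses to end the test. At that point $\chi$ is negated if $\mathbb I\{\text{register}\ge0\}\ne s$.
3. A payout observation emits `pay`. At each step it returns to $o_1$ with probability $1/K$, whatever the action.

The agent makes its choices through binary trees of observations that emit the do-nothing label. Each operation is a fixed path of observations. Thus $A=2$ and $O\le(QE)^C$, and the environment is deterministic in the first two phases.

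### E.2 Properties of the Construction

**No round suits many instances.** Let $w_i$ be the sequence of operations in test $i$. Let $F_{w_i}(p)$ be the probability that the register ends nonnegative when each `flip` is the identity with probability $p$.

All operations are nondecreasing maps on the integer values, and a failed `flip` lies pointwise below the identity. By coupling, $F_{w_i}$ is nondecreasing.

The tests use independent secrets and flips. So the mean of $\chi$ at the payout is
$$
m_z(w)=\prod_{i=1}^d\big(F_{w_i}(z_i+\gamma)-F_{w_i}(z_i)\big)\ge0 .
$$
Each factor telescopes when summed over $z_i\in\mathcal Z$. Hence, for every choice of operations,
$$
\sum_{z\in\mathcal Z^d}m_z(w)\le1.\tag{17}
$$

**Every instance has a good round.** Fix a coin $i$. Define
$$
\mathsf w_0=\texttt{flip},\qquad\mathsf w_j=\big(\mathsf w_{j-1}^{\,a}\,\texttt{and}_j\big)^{b_j}\,\texttt{or}_j\quad(1\le j\le n),
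$$
where powers denote repetition and the $b_j$ are chosen below. By induction, $\mathsf w_j$ fixes every integer of absolute value at least $j+1$. It sends $0$ to $0$ with probability $F_j(p)$ and to $-j-1$ otherwise, where
$$
F_0(p)=p,\qquad F_j=1-(1-F_{j-1}^{\,a})^{b_j}.
$$

Let $x_j=F_j(z_i)$ and $\Delta_j=F_j(z_i+\gamma)-x_j$. Suppose that $x_{j-1}\in[\frac1{5n},\frac12]$, which holds for $j=1$. Put $y=x_{j-1}^a$ and $y'=(x_{j-1}+\Delta_{j-1})^a$, and choose $b_j=\lfloor1/(2y)\rfloor$.

Then $b_jy\in[\frac14,\frac12]$, so $x_j\in[\frac15,\frac12]$. By convexity, $y'-y\ge2ay\Delta_{j-1}$. Therefore
$$
\Delta_j=(1-y)^{b_j}-(1-y')^{b_j}\ge\tfrac12\big(1-e^{-b_j(y'-y)}\big)\ge\min\Big\{\frac a8\Delta_{j-1},\frac14\Big\}.
$$
Since $\Delta_0=\gamma=(8/a)^n$ and $a\ge8$, we get $\Delta_n\ge1/4$. Using $\mathsf w_n$ in every test gives $m_z(w)\ge m_*$.

Because $b_j\le(5n)^a$, each test has at most $(3a(5n)^a)^n\le(3a)^nT^{1/4}$ operations. For large $T$, the first two phases therefore take at most $K$ steps. Repeating this round is a trace policy, and the payout lasts $K$ steps on average. By the renewal–reward theorem, the long-run average reward of this policy is at least
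$$
\tfrac12+\tfrac12\epsilon m_*.\tag{18}
$$

**The span is small.** The quantity $\Psi_t=V_t(b,o_1)-t/2$ does not depend on $b$. Under a trace policy started at $o_1$, every step has mean reward in $[\frac12,\frac12+\epsilon]$. So $0\le\Psi_{t+1}-\Psi_t\le\epsilon$.

From any other pair $(b,o)$, at most $K$ payout steps occur in expectation before $o_1$ is reached. The agent can also reach $o_1$ within $O+K$ steps in expectation. Thus
$$
\Psi_t-\epsilon(2K+O)\le V_t(b,o)-t/2\le\Psi_t+\epsilon K .
$$
The trace span is at most $\epsilon(3K+O)$, which is at most $1$ for large $T$. In particular, $g$ exists and is at least (18).

### E.3 The Final Lower Bound

Let $\mathbb P_z$ be the law of the learner's history, including its random seed, in instance $z$. Let $\mathbb P_0$ be the law for one fixed instance with the term $s\gamma$ removed from the transitions. In that machine, $\chi$ is uniform at every payout.

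Let $T_z$ be the sum, over the payout steps up to time $T$, of $m_z(w)$ for the current round. By (17), $\sum_zT_z\le T$. Fix an instance $z$ with $\mathbb E_0T_z\le T/N$.

The learner receives no information during the first two phases of a round, and the length of the payout is independent of $\chi$. So the expected total reward in instance $z$ is $T/2+\epsilon\,\mathbb E_zT_z$.

Consider a payout of which $t$ steps occur by time $T$. Let $P_\pm$ be the law of $t$ independent Bernoulli variables with mean $\frac12\pm\epsilon$. Under $\mathbb P_0$, the rewards have law $P_0=\frac12(P_++P_-)$. Under $\mathbb P_z$, they have law $(1-m)P_0+mP_+$, where $m=m_z(w)$. By convexity of relative entropy and $\epsilon\le1/4$,
$$
\mathrm{KL}\big(P_0\,\|\,(1-m)P_0+mP_+\big)\le\tfrac m2\,\mathrm{KL}(P_-\|P_+)\le8\epsilon^2mt .
$$
The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le8\epsilon^2T/N$. By Pinsker's inequality,
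$$
\mathbb E_zT_z\le\frac TN+2\epsilon T\sqrt{T/N}\le\frac{m_*T}4
$$
as soon as $N\ge8/m_*$. Together with (18), this yields
$$
\mathbb E_z[\mathfrak R(T)]\ge\frac{\epsilon m_*T}4=\frac{m_*^2}{64}\sqrt{NT}.
$$
Since $N$ is of order $(\log T)^{n^3(E-6)}$, Theorem 3 follows. ∎

## Appendix F. Concentration Inequalities

We used the following standard facts.

**(F1)** If $\hat p$ is the mean of $N$ independent Bernoulli$(p)$ variables, then $\mathbb P(|\sqrt{\hat p}-\sqrt p|\ge v)\le2e^{-Nv^2}$. This follows from Chernoff's bound and $\mathrm{kl}(p',p)\ge(\sqrt{p'}-\sqrt p)^2$.

**(F2)** (Ville's inequality.) A nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

**(F3)** If $S_k\in[0,1]$ are adapted, then with probability at least $1-\delta$,
$$
\sum_k\mathbb E_kS_k\le2\sum_kS_k+2\log(1/\delta).
$$
This follows from (F2) and $\mathbb E_ke^{-S_k}\le e^{-\mathbb E_kS_k/2}$.

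**(F4)** (Freedman's inequality.) Let $D_k$ be martingale differences with $|D_k|\le H$, and let $0<\theta\le1/H$. With probability at least $1-\delta$, for all $n$,
$$
\sum_{k\le n}D_k\le\theta\sum_{k\le n}\mathbb E_kD_k^2+\frac{\log(1/\delta)}\theta .
$$
This follows from (F2) and $e^v\le1+v+v^2$ for $|v|\le1$.
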